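\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\sa}{\mathsf a}
\newcommand{\sK}{\mathsf K}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\bar\alpha}
\newcommand{\hE}{\widehat E}
\newcommand{\osc}{\operatorname*{osc}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Optimal Regularity and Sharp Convergence Order for Nondegenerate Hamilton--Jacobi--Bellman Equations with Controlled Oblique Robin Conditions}
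\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the direction of reflection is a control, the boundary condition of a Hamilton--Jacobi--Bellman equation is a nonsmooth function of the gradient. Smooth data then no longer give a smooth solution. We determine how much regularity survives, and how much accuracy the mirror-reflection scheme of Xu and Yue retains.

We work in a smooth bounded domain of $\R^N$, $N\ge2$, with smooth data and a compatible initial value. The diffusion is nondegenerate and uncontrolled, and the diffusion, drift and reflection fields do not depend on time. Let $2\kappa$ be the largest difference between the slopes, relative to the conormal, of two reflection directions that are optimal at the same point. We prove that $Du$ and $\partial_tu$ are $\alpha$-H\"older up to the boundary for every $\alpha<1-\frac2\pi\arctan\kappa$. When $\dt$ and $h^2/\dt$ are small, the maximum-norm error of the scheme is $O(\dt^{p}+h^2/\dt)$ for every $p<1-\frac1\pi\arctan\kappa$. For each $N\ge2$ and each $\kappa>0$, an example in the unit ball shows that neither threshold can be raised.
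\end{abstract}

\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; controlled reflection; oblique Robin boundary condition; optimal regularity; monotone scheme; error estimate.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 65M15, 35B65, 35K61, 49L25.

\section{Introduction}

Optimal control of the direction in which a diffusion is reflected leads to boundary conditions of the form $\sup_b\{\gamma_b\cdot Du+k_bu-g_b\}=0$. Such problems are well posed in the viscosity sense~\cite{Barles,Bouchard}. For uniformly elliptic Bellman equations, second derivatives are controlled up to the boundary when the boundary operator is linear~\cite{LionsTrudinger,LiZhang} or smooth in the gradient~\cite{LiebermanTrudinger}. A supremum of linear operators is in general neither.

H\"older estimates for nonlinear Neumann conditions are given in~\cite{BarlesDaLio}. For the Laplacian in a half-space, our boundary condition is a Hamilton--Jacobi equation with critical fractional diffusion. For such equations Silvestre~\cite{Silvestre} proved $C^{1,\alpha}$ regularity with some unspecified $\alpha>0$. Explicit exponents depending on an angle of reflection are known for Brownian motion in a wedge~\cite{VaradhanWilliams} and for the obstacle problem with a fixed critical drift~\cite{FRRO}. We know of no such result for controlled reflection.

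On the numerical side, mirror reflection has weak order one for linear problems with smooth solutions~\cite{BGT,LST}. Calzola, Carlini, Dupuis and Silva~\cite{CCDS} proved convergence of a semi-Lagrangian scheme with controlled reflection. Xu and Yue~\cite{XY} introduced a positive mirror scheme for the Robin case. They proved the bound $O(\dt^{1/2}+h^2/\dt)$ under the hypothesis $u\in C^3$, and observed orders close to one in tests with a fixed reflection field. Without smoothness, rates for Bellman equations are usually obtained by Krylov's shaking of the coefficients~\cite{Krylov,BarlesJakobsen,JPR}. For a related scheme with Dirichlet data and degenerate diffusion, this method gives the one-sided orders $1/4$ and $1/10$~\cite{XY2}.

Two questions remain once the boundary control actually switches: how smooth is the solution, and what is the order of the scheme? Consider, in the unit disk,
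\begin{equation}\label{eq:intro}
\partial_tu-\Delta u=x_1,\qquad \partial_nu+\kappa|\partial_\vartheta u|=0,\qquad u(0,\cdot)=0 .
\end{equation}
Here the controller chooses between two directions at angles $\pm\arctan\kappa$ from the normal. For the angles $\pm\pi/6$, our results show that the critical H\"older exponent of $Du$ is $2/3$ and the critical order of the scheme is $5/6$. Thus the $C^3$ hypothesis fails, and the order is neither $1/2$ nor $1$.

Our results hold for smooth compatible data and a nondegenerate uncontrolled diffusion, with time-independent diffusion, drift and reflection fields. Drift, discount, costs, reflection and Robin coefficient may all be controlled. With $\kappa$ the spread of the optimal directions, defined in~\eqref{eq:kappa}, put
\begin{equation}\label{eq:thresholds}
\alpha_*(\kappa)=1-\frac2\pi\arctan\kappa,\qquad p_*(\kappa)=\frac{1+\alpha_*(\kappa)}2=1-\frac1\pi\arctan\kappa .
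\end{equation}
\begin{enumerate}[label=(\roman*)]
\item \textbf{Regularity.} $Du$ and $\partial_tu$ belong to $C^\alpha$ up to the boundary for every $\alpha<\alpha_*(\kappa)$ (Theorem~\ref{thm:reg}). The exponent does not depend on the dimension.
\item \textbf{Order of the scheme.} For small $\dt$ and $h^2/\dt$, the error is $O(\dt^p+h^2/\dt)$ for every $p<p_*(\kappa)$ (Theorem~\ref{thm:rate}). Nothing is assumed about the smoothness of $u$ or the shape of the switching set. The threshold always exceeds $1/2$, and it equals one if the optimal direction is unique everywhere.
\item \textbf{Sharpness.} For every $N\ge2$ and $\kappa>0$, both statements fail above their thresholds for the $N$-dimensional form of~\eqref{eq:intro} (Theorem~\ref{thm:sharp}).
\end{enumerate}

Part (i) rests on a Liouville theorem. We prove it by a two-point maximum principle in the tradition of~\cite{IshiiLions,KNV} and transfer it by blow-up as in~\cite{Serra}.

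For (ii), inserting the regularity of $u$ into the consistency error would give only the order $\alpha_*/2$. Instead we show that the local distance from $u$ to quadratic polynomials is bounded by an average of the boundary residual of \emph{any} fixed control. These residuals have a sign. Shaking $u$ along the boundary with a heavy-tailed kernel therefore creates a margin that absorbs the consistency error. The starting point is an observation in the proof of \cite[Theorem~5.2]{XY}: the residual of an optimal control has zero tangential gradient.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:reg} proves the regularity theorem. Section~\ref{sec:scheme} describes the scheme and its properties. Section~\ref{sec:rate} proves the error bound, Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}

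We use forward time; the problem of~\cite{XY} is recovered by $t\mapsto T-t$. Let $\sa=\frac12\sigma\sigma^\top$, $\gamma_b=\gamma(\cdot,b)$, and
\begin{align*}
\cH_a[\phi]&=\partial_t\phi-\sa(x):D^2\phi-\mu(x,a)\cdot D\phi+r(t,x,a)\phi-f(t,x,a),\\
\cL_b[\phi]&=\gamma_b(x)\cdot D\phi+k(t,x,b)\phi-g(t,x,b).
\end{align*}
The problem is
\begin{equation}\label{eq:hjb}
\sup_{a\in A}\cH_a[u]=0\ \text{ in }(0,T]\times\cO,\qquad
\sup_{b\in B}\cL_b[u]=0\ \text{ on }(0,T]\times\partial\cO,\qquad u(0,\cdot)=\Psi .
\end{equation}
We write $\cH_a^\circ$ and $\cL_b^\circ$ for the linear parts, obtained by dropping $f$ and $g$.

Space-time points are $Z=(t,x)$, with distance $|Z-Z'|=|x-x'|+|t-t'|^{1/2}$. H\"older spaces refer to this distance. We set
\[
\Omega_s(x)=B_s(x)\cap\overline\cO,\qquad \Gamma_s(x)=B_s(x)\cap\partial\cO,\qquad Q_s(Z)=(t-s^2,t]\times\Omega_s(x).
\]
The distance to $\partial\cO$ is $d$, and the outward unit normal is $n$. We fix a smooth function $d_*$, positive in $\cO$ and equal to $d$ in a collar of $\partial\cO$. Radii are bounded by a constant depending on $\cO$ and $T$.

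\subsection{Basic assumptions}

\begin{enumerate}[label=\arabic*.,ref=\arabic*]
\item\label{A1} $\cO\subset\R^N$, $N\ge2$, is a bounded $C^\infty$ domain. The control sets $A$ and $B$ are nonempty compact subsets of Euclidean spaces.
\item\label{A2} $\sigma\in C^\infty(\overline\cO;\R^{N\times N})$ is invertible at every point.
\item\label{A3} $\mu,r,f,\gamma,k,g$ and their $(t,x)$-derivatives up to order three are continuous in all variables. As in~\cite{XY}, $\gamma$ is also $C^1$ in $(x,b)$, and $|\gamma_b|=1$, $\gamma_b\cdot n>0$, $r\ge0$, $k\ge0$.
\item\label{A4} $\Psi\in C^3(\overline\cO)$, and $\sup_b\cL_b[\Psi](0,\cdot)=0$ on $\partial\cO$.
\end{enumerate}

\subsection{Viscosity solutions and comparison}

Problem~\eqref{eq:hjb} satisfies the comparison principle and has a unique continuous viscosity solution $u$; see \cite[Theorem~II.1]{Barles} and \cite[Proposition~2.3 and Theorem~5.1]{XY}.

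Since the diffusion is nondegenerate, the relaxed boundary inequalities imply those for the boundary operator alone. To see this, add $\pm(\eta d-Kd^2)$ to the test function, take $K$ so large that the interior alternative fails, and let $\eta\to0$. We use this stronger form throughout. It is preserved under locally uniform limits, and for $C^1$ functions it is equivalent to the pointwise condition.

We use without comment the Schauder estimates, and the interior Harnack and $C^{1+\alpha}$ estimates ($0<\alpha<1$) for inequalities $|\partial_tv-\sa:D^2v|\le\Lambda|Dv|+\Lambda'$; see~\cite{CKS,GT,Lieberman}. In particular, $u$ is a classical solution in $(0,T]\times\cO$. For a large constant $C_1$, the function $\chi=C_1(C_1+C_1t-d_*)$ satisfies
\begin{equation}\label{eq:chi}
\chi\ge1,\qquad \cH_a^\circ[\chi]\ge1,\qquad \cL_b^\circ[\chi]\ge1\qquad\text{for all }a,b.
\end{equation}

\begin{lemma}[Tangency]\label{lem:tan}
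Let $G\in C^1(B_s)$ satisfy $G\le E$ in $B_s$ and $G(y)\ge-E$ for some $y\in\overline{B_{s/2}}$. Then $|DG|\le4E/s+2\osc DG$ in $B_s$.
\end{lemma}
\begin{proof}
Moving from $y$ a distance $s/2$ along $DG(y)$ gives $2E\ge\frac s2(|DG(y)|-\osc DG)$.
\end{proof}

\subsection{The spread of the reflection directions}

At $x\in\partial\cO$ use the norm $|\zeta|_x=(\zeta\cdot\sa(x)^{-1}\zeta)^{1/2}$ and the unit conormal $n_\sa=\sa n/\sqrt{n\cdot\sa n}$. There is a unique decomposition
\[
\gamma_b=c_b(n_\sa+\beta_b),\qquad c_b>0,\quad \beta_b\text{ tangent to }\partial\cO .
\]
We call $\beta_b$ the slope of $\gamma_b$. Let
\[
\kappa_0=\tfrac12\max\{|\beta_b(x)-\beta_{b'}(x)|_x:\ x\in\partial\cO,\ b,b'\in B\}.
\]
Theorem~\ref{thm:reg} first shows that $Du$ is continuous up to the boundary. The residuals
\[
p_a=\cH_a[u]\le0,\qquad q_b=\cL_b[u]\le0
\]
are then defined pointwise, and a control is \emph{active} where its residual vanishes. The \emph{spread} of the problem is
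\begin{equation}\label{eq:kappa}
\kappa=\tfrac12\max\bigl\{|\beta_b(x)-\beta_{b'}(x)|_x:\ (t,x)\in[0,T]\times\partial\cO,\ q_b(t,x)=q_{b'}(t,x)=0\bigr\}.
\end{equation}
Since $\kappa\le\kappa_0$, Theorems~\ref{thm:reg} and~\ref{thm:rate} also hold with $\kappa_0$, which depends only on the data.

\section{Regularity of the viscosity solution}\label{sec:reg}

\subsection{The half-space problem}

Write $x=(x',y)\in\R^{N-1}\times[0,\infty)$, and let $D'$ be the gradient in $x'$. On $\{y=0\}$, an inequality $\partial_yv\ge G(D'v)$ is imposed on test functions touching from above, and $\partial_yv\le G(D'v)$ on those touching from below. Let $Q_s^+=(-s^2,0]\times\{|x'|<s,\ 0\le y<s\}$.

\begin{lemma}[A first H\"older estimate]\label{lem:holder}
Let $v$ be continuous in $Q_1^+$. Suppose that $|\partial_tv-\sa:D^2v|\le\Lambda|Dv|+\Lambda'$ for $y>0$, and $|\partial_yv|\le\Lambda|D'v|+\Lambda'$ for $y=0$. Then
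\[
\|v\|_{C^{\alpha_1}(Q^+_{1/2})}\le C(\sup|v|+\Lambda'),
\]
where $\alpha_1>0$ and $C$ depend only on $N$, $\Lambda$ and the bounds for $\sa$.
\end{lemma}
\begin{proof}
By iteration and interior estimates, it suffices to reduce the oscillation near the origin by a fixed factor when $0\le v\le1$ and $\Lambda'$ is small. On the slab $\{-\frac14\le t\le0,\ |x'|\le\frac12,\ 0\le y\le\rho\}$ put
\[
\psi=\tfrac14(1+y/\rho+y^2/\rho^2)-4|x'|^2+4t .
\]
For small fixed $\rho$ we have $\partial_t\psi-\sa:D^2\psi+\Lambda|D\psi|\le-1$ and $\partial_y\psi-\Lambda|D'\psi|\ge1$. Also $\psi\le1$, and $\psi<0$ where $t=-\frac14$ or $|x'|=\frac12$. By Harnack's inequality one of $v$ and $1-v$, say $v$, is at least some $c>0$ on the face $y=\rho$. If $\Lambda'<c$, then $v-c\psi$ cannot have a negative minimum on the slab. Hence $v\ge c/8$ near the origin.
\end{proof}

\begin{lemma}[Two-point boundary inequality]\label{lem:double}
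Let $v_1,v_2$ be continuous and solve the heat equation for $y>0$. Suppose that $\partial_yv_1\ge G_1(D'v_1)$ and $\partial_yv_2\le G_2(D'v_2)$ on $\{y=0\}$, with $G_1,G_2$ continuous. If $\phi$ is smooth and
\[
v_1(t,x',y)-v_2(t,z',y)-\phi(t,x',z',y)
\]
has a local maximum at a point with $y=0$, then at that point $\partial_y\phi\ge G_1(D_{x'}\phi)-G_2(-D_{z'}\phi)$.
\end{lemma}
\begin{proof}
Suppose not. Add $\eta y-Ky^2$ and a quartic term to $\phi$, with $\eta$ small and $K$ large. Near the point, the maximum is then strict and $\partial_t\phi-\Delta_{x',z',y}\phi>0$. Moreover, for some constant $c$,
\[
c+\tfrac12\partial_y\phi<G_1(D_{x'}\phi),\qquad c-\tfrac12\partial_y\phi>G_2(-D_{z'}\phi).
\]
For large $j$, take a nearby maximum point of
\[
v_1(t,x',y)-v_2(\tilde t,z',\tilde y)-\phi\bigl(t,x',z',\tfrac{y+\tilde y}2\bigr)-c(y-\tilde y)-j(y-\tilde y)^2-j(t-\tilde t)^2 .
\]
If $y=0$, the test function for $v_1$ has normal derivative $c+\frac12\partial_y\phi-2j\tilde y<G_1$, which is impossible. If $\tilde y=0$, the test function for $v_2$ has normal derivative $c-\frac12\partial_y\phi+2jy>G_2$, which is also impossible. So both points are interior, where $v_1$ and $v_2$ are smooth. Add the second-order conditions in $x'$, in $z'$ and along the diagonal of $(y,\tilde y)$, and use the first-order condition along the diagonal of $(t,\tilde t)$. This gives $\partial_t\phi-\Delta_{x',z',y}\phi\le0$, a contradiction.
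\end{proof}

\begin{proposition}[Liouville theorem]\label{prop:liouville}
Let $\sK\subset\R^{N-1}$ be compact with diameter at most $2\kappa'$, and let $0<\alpha<\alpha_*(\kappa')$.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $v$ be continuous on $\{t\le0,\ y\ge0\}$, solve the heat equation for $y>0$, and satisfy
\begin{equation}\label{eq:extremal}
\min_{\beta\in\sK}\beta\cdot D'v\le\partial_yv\le\max_{\beta\in\sK}\beta\cdot D'v\qquad\text{on }\{y=0\}.
\end{equation}
If $|v(Z)|\le C(1+|Z|)^\alpha$, then $v$ is constant.
\item Let $G(p)-G(p')\le\max_{\sK}\beta\cdot(p-p')$ for all $p,p'$. Let $w$ be continuous on $\{y\ge0\}$ and harmonic for $y>0$, with $\partial_yw=G(D'w)$ on $\{y=0\}$. If $|w(x)|\le C(1+|x|)^{1+\alpha}$, then $w$ is affine.
\end{enumerate}
\end{proposition}
\begin{proof}
\step{Step 1: A barrier in the quarter-plane.}
We may assume $\kappa'>0$. Choose $\alpha<\alpha_2<\alpha_3<\alpha_*(\kappa')$. For $(s,y)=\rho(\cos\varphi,\sin\varphi)$, $0\le\varphi\le\pi/2$, set
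\[
V(s,y)=\rho^{\alpha_2}\cos(\alpha_3\varphi+\arctan\kappa').
\]
The inequality $\alpha_3<\alpha_*(\kappa')$ says exactly that the cosine stays positive. Therefore
\begin{gather*}
V_{ss}+V_{yy}=(\alpha_2^2-\alpha_3^2)\rho^{-2}V\le-c\rho^{\alpha_2-2},\\
V_y+\kappa'|V_s|=(\alpha_2-\alpha_3)\sin(\arctan\kappa')\,\rho^{\alpha_2-1}\le-c\rho^{\alpha_2-1}\quad\text{on }\{y=0\}.
\end{gather*}

\step{Step 2: Proof of (i).}
Fix $\eta>0$ and write $\Sigma=|x'|^2+|z'|^2+y^2-t$. On $\{\Sigma\le R^2\}$ consider
\[
v(t,x',y)-v(t,z',y)-\eta V\bigl(\tfrac12|x'-z'|,y\bigr)-C_2R^{\alpha-2}\Sigma .
\]
For $C_2$ large, this is nonpositive where $\Sigma=R^2$. It is also nonpositive where $x'=z'$. Suppose it has a positive maximum, and let $e=(x'-z')/|x'-z'|$ at the maximum point.

If $y>0$, take second derivatives along $(e,-e,0)$, along $(e',e',0)$ for an orthonormal basis of vectors $e'\perp e$, and along $(0,0,1)$. Their sum, together with the time derivative, gives $\eta(V_{ss}+V_{yy})\ge-CR^{\alpha-2}$.

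If $y=0$, Lemma~\ref{lem:double} gives
\[
\eta V_y\ge-\tfrac\eta2|V_s|\bigl(\max_\sK\beta\cdot e-\min_\sK\beta\cdot e\bigr)-CR^{\alpha-1}\ge-\eta\kappa'|V_s|-CR^{\alpha-1}.
\]
Since $\rho\le2R$ and $\alpha<\alpha_2<1$, both cases contradict Step~1 for large $R$. Letting $R\to\infty$ and then $\eta\to0$ shows that $v$ does not depend on $x'$. Now~\eqref{eq:extremal} is the Neumann condition. The even extension of $v$ is an ancient caloric function of sublinear growth, hence constant.

\step{Step 3: Proof of (ii).}
We claim that each difference $v=w(\cdot+(\zeta',0))-w$ satisfies~\eqref{eq:extremal}. Let $\phi$ touch $v$ from above on $\{y=0\}$. As before, we may assume that the contact is strict and $\Delta\phi<0$. For large $j$, the function
\[
w(x'+\zeta',y)-w(z',y)-\phi(x',y)-j|x'-z'|^2
\]
has a nearby maximum. It lies on $\{y=0\}$ because $\Delta\phi<0$. With $p=2j(x'-z')$, Lemma~\ref{lem:double} gives
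\[
\partial_y\phi\ge G(p+D'\phi)-G(p)\ge\min_\sK\beta\cdot D'\phi .
\]
The other inequality is symmetric, and the claim follows.

Apply Lemma~\ref{lem:holder} to $w$ and then repeatedly to its tangential difference quotients, as in \cite[Lemma~5.6 and Corollary~5.7]{CC}. After scaling, the tangential Lipschitz constant of $w$ on the half-ball of radius $R\ge1$ is at most $CR^\alpha$. By (i), every tangential difference of $w$ is constant. Thus $w=p\cdot x'+w_0(y)$, and $w_0$ is affine by harmonicity.
\end{proof}

\subsection{Estimates on a curved boundary}

\begin{proposition}[Boundary estimates]\label{prop:bdry}
Fix $\Lambda,\kappa'\ge0$ and $0<\alpha<\alpha_*(\kappa')$. Let $x_0\in\partial\cO$ and $R\le1$. Let $B'\subset B$ be closed, with $|\beta_b-\beta_{b'}|_x\le2\kappa'$ for $b,b'\in B'$ and $x\in\Gamma_R(x_0)$. The following hold for continuous $v,w$, with $C$ independent of $x_0$, $R$ and $B'$.
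\begin{enumerate}[label=\upshape(\roman*)]
\item In $Q_R(t_0,x_0)$, suppose that $\osc v\le1$ and $|\partial_tv-\sa:D^2v|\le\Lambda|Dv|+R^{-2}$. On the boundary, suppose that $\min_{B'}\gamma_b\cdot Dv\le R^{-1}$ and $\max_{B'}\gamma_b\cdot Dv\ge-R^{-1}$. Then $[v]_{\alpha;Q_{R/2}}\le CR^{-\alpha}$.
\item In $\Omega_R(x_0)$, suppose that $|w|\le R$ and $|\sa:D^2w|\le\Lambda|Dw|+R^{-1}$. On the boundary, suppose that $\max_{B'}\{\gamma_b\cdot Dw+\tilde g_b\}=0$, where $[\tilde g_b]_\alpha\le R^{-\alpha}$. Then
\[
\sup_{\Omega_{R/2}}|Dw|+R^\alpha[Dw]_{\alpha;\Omega_{R/2}}\le C .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By interior estimates it suffices to prove the corresponding decay at a boundary point, which we call $x_0$ again. That is, we must bound, for $\rho\le R$,
\[
\Theta(\rho)=(R/\rho)^\alpha\osc_{Q_\rho}v\qquad\text{or}\qquad
\Theta(\rho)=\rho^{-1}(R/\rho)^{\alpha}\sup_{\Omega_\rho}|w-\ell_\rho|,
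\]
where $\ell_\rho$ is a best affine approximation of $w$ on $\Omega_\rho$. If no bound holds, there are data indexed by $j$ and radii $\rho_j$ with
\[
\Theta_j:=\Theta(\rho_j)\to\infty,\qquad \Theta(\rho)\le2\Theta_j\quad(\rho_j\le\rho\le R_j).
\]
Then $\rho_j/R_j\to0$. Put $N_j=\Theta_j(\rho_j/R_j)^\alpha$. Choose coordinates that flatten the boundary and make $\sa(x_0)$ the identity. In them $\gamma_b(x_0)=c_b(\beta_b,-1)$. Along a subsequence, the sets $\{\beta_b(x_0):b\in B'\}$ converge to a compact set $\sK$ of diameter at most $2\kappa'$.

\step{Case (i).}
Subtract $v(t_0,x_0)$, rescale parabolically by $\rho_j$, and divide by $N_j$. The resulting functions are $O((1+|Z|)^\alpha)$, and have oscillation one on the rescaled $Q_{\rho_j}$. The lower-order and inhomogeneous terms tend to zero. By Lemma~\ref{lem:holder}, a subsequence converges to a nonconstant function as in Proposition~\ref{prop:liouville}(i). This is impossible.

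\step{Case (ii).}
Let $w_j$ be $w-\ell_{\rho_j}$, rescaled by $\rho_j$ and divided by $\rho_jN_j$. Summing the differences $\ell_{2\rho}-\ell_\rho$ gives
\[
|D\ell_{\rho_j}|\le C\Theta_j,\qquad |w_j|\le C(1+|x|)^{1+\alpha}.
\]
The lower-order and inhomogeneous terms of the equation again tend to zero. On bounded sets of the new variables, the oscillation of $(\gamma_b\cdot D\ell_{\rho_j}+\tilde g_b)/N_j$ is $O((\rho_j/R_j)^{1-\alpha}+\Theta_j^{-1})$. Freezing these terms and dividing by $c_b(x_0)$ turns the boundary condition into
\[
|\partial_yw_j-G_j(D'w_j)|\le o(1)(1+|Dw_j|),\qquad G_j(p)=\sup_{b\in B'}\{\beta_b(x_0)\cdot p+c_{j,b}\},
\]
with constants $c_{j,b}$.

The numbers $G_j(0)$ are bounded. To see this, take $\psi=-y/\rho+y^2/(2\rho^2)-4|x'|^2$ on $\{|x'|\le\frac12,\ 0\le y\le\rho\}$. For small fixed $\rho$ it is strictly subharmonic. It vanishes at the origin and is at most $-\frac12$ on the faces $y=\rho$ and $|x'|=\frac12$. For large fixed $K$, the minimum of $w_j-K\psi$ and the maximum of $w_j+K\psi$ are therefore attained on $\{y=0,\ |x'|<\frac12\}$. The boundary inequalities there bound $G_j(0)$ on both sides.

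By Lemma~\ref{lem:holder}, subsequences of $w_j$ and $G_j$ converge locally uniformly to a pair as in Proposition~\ref{prop:liouville}(ii). So the limit of $w_j$ is affine. This contradicts the fact that $w_j$ is at distance one from the affine functions on the rescaled $\Omega_{\rho_j}$.
\end{proof}

\subsection{Global regularity}

\begin{theorem}[Regularity]\label{thm:reg}
Under Assumptions~\ref{A1}--\ref{A4}, $Du$ is continuous on $[0,T]\times\overline\cO$ and the boundary condition holds pointwise. With $\kappa$ given by~\eqref{eq:kappa},
\[
Du,\ \partial_tu\in C^\alpha([0,T]\times\overline\cO)\qquad\text{for every }\alpha<\alpha_*(\kappa).
\]
\end{theorem}
\begin{proof}
\step{Step 1: The initial layer.}
The function $w_0=-\sup_a\cH_a[\Psi](0,\cdot)$ is Lipschitz. Let $w^\eta$ be a mollification of it at scale $\eta$, and put
\[
\Xi^\pm=w^\eta\pm K\bigl(\eta e^{-d_*/\eta}+K(\eta+t/\eta)\bigr).
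\]
For large $K$, independent of $\eta$, we have
\[
|D\Xi^\pm|\le CK,\qquad |D^2\Xi^\pm|\le CK/\eta,\qquad \pm\gamma_b\cdot D\Xi^\pm\ge cK\ \text{ on }\partial\cO .
\]
By Assumption~\ref{A4}, $\Psi+t\Xi^+$ is then a supersolution of~\eqref{eq:hjb} and $\Psi+t\Xi^-$ is a subsolution. Comparison, followed by the choice $\eta=\sqrt t$, gives
\begin{equation}\label{eq:initial}
|u-\Psi-tw_0|\le Ct^{3/2}.
\end{equation}
Since $\sigma,\mu,\gamma$ do not depend on time, \eqref{eq:chi} shows that $u(\cdot+\tau,\cdot)\pm C\tau\chi$ are a supersolution and a subsolution. Hence $u$ is Lipschitz in time.

\step{Step 2: The gradient.}
By Step~1, each slice $u(t,\cdot)$ satisfies $|\sa:D^2u|\le C(|Du|+1)$ and the boundary condition. Lemma~\ref{lem:holder} makes the slices uniformly H\"older. Proposition~\ref{prop:bdry}(ii), with $B'=B$ and $\tilde g_b=ku-g$, then bounds them in $C^{1+\alpha}$ for some $\alpha>0$. Interpolation with the time regularity shows that $Du$ is continuous. Thus $q_b(t,x)$ is continuous in $(t,x,b)$, and $\kappa$ is defined.

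Given $\alpha<\alpha_*(\kappa)$, choose $\kappa'>\kappa$ with $\alpha<\alpha_*(\kappa')$. Each point of $[0,T]\times\partial\cO$ has a neighbourhood in which all active controls lie in one closed set $B'$ with $|\beta_b-\beta_{b'}|_x\le2\kappa'$ throughout. Cover $[0,T]\times\partial\cO$ by finitely many such neighbourhoods, and let $2R_0$ be a small Lebesgue number of the cover. Proposition~\ref{prop:bdry}(ii), applied with these sets $B'$, bounds the slices in $C^{1+\alpha}$. Interpolation gives $|Du(t,x)-Du(t',x)|\le C|t-t'|^{\alpha/(1+\alpha)}$, so $Du\in C^\alpha$.

\step{Step 3: The time derivative.}
The quotient $v=(u(\cdot+\tau,\cdot)-u)/\tau$ is bounded, and $|\partial_tv-\sa:D^2v|\le C(|Dv|+1)$. On the boundary,
\[
\gamma_b\cdot Dv\le C\ \text{ if $b$ is active at }(t,x),\qquad \gamma_b\cdot Dv\ge-C\ \text{ if $b$ is active at }(t+\tau,x).
\]
By~\eqref{eq:initial}, $|v(0,\cdot)-w_0|\le C\sqrt\tau$. For $\eta\ge\sqrt\tau$ and large $K$, the maximum principle gives $\Xi^-\le v\le\Xi^+$. Hence $|v-w_0|\le C\sqrt{t+\tau}$.

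Let $R=\min(\sqrt t,R_0)$ and $\tau\le R^2$. Then $\osc_{Q_R(t,x)}v\le CR$. Proposition~\ref{prop:bdry}(i) and interior estimates give $[v]_{\alpha;Q_{R/2}(t,x)}\le CR^{1-\alpha}$. Letting $\tau\to0$ gives this bound for $\partial_tu$, together with $|\partial_tu-w_0|\le C\sqrt t$. These two bounds imply $\partial_tu\in C^\alpha$.
\end{proof}

Through the end of Section~\ref{sec:rate} we fix exponents
\[
0<\alpha<\ba<\alpha_*(\kappa),\qquad 1+\ba<\lambda<2,\qquad \alpha_0=\alpha_*(\kappa_0)/2,
\]
and write $\varrho(Z)=\min(d(x),\sqrt t)$.

\begin{lemma}[Interior bounds]\label{lem:int}
Let $\varrho=\varrho(Z)>0$ and $v\in\{u,\partial_tu,\partial_1u,\dots,\partial_Nu\}$. For $Z',Z''\in Q_{\varrho/2}(Z)$,
\begin{gather*}
|Dv(Z')|\le C\varrho^{\ba-1},\\
|v(Z'')-v(Z')-Dv(Z')\cdot(x''-x')|\le C\varrho^{\ba-1-\alpha}|Z''-Z'|^{1+\alpha}.
\end{gather*}
\end{lemma}
\begin{proof}
On $Q_\varrho(Z)$, $u$ is within $C\varrho^{1+\ba}$ of an affine function, and $\partial_tu-\sa:D^2u$ is bounded in $C^{\ba}$. Schauder's estimate gives $|D^2u|\le C\varrho^{\ba-1}$ on a smaller cylinder. Taking difference quotients, $|\partial_tv-\sa:D^2v|\le C|Dv|+C\varrho^{\ba-1}$ there. Also $\osc v\le C\varrho^{\ba}$. The interior $C^{1+\alpha}$ estimate finishes the proof.
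\end{proof}

\section{The fully discrete scheme and its properties}\label{sec:scheme}

\subsection{Spatial grid and update}

We recall the scheme of \cite[Section~3]{XY}. Let $\dt=T/N_T$ and $\eps=\sqrt{\dt}$. The nodes of a mesh of size $h$ are divided into interior and boundary nodes, and $\ell_h\asymp h$ is the boundary offset. We use two properties of the interpolant $I_h$.
\begin{enumerate}[label=(M\arabic*)]
\item $I_hV(x)$ is a convex combination of values at nodes within distance $Ch$ of $x$. The same combination of the nodes differs from $x$ by $O(h^2)$.
\item At a boundary node $x$, interior nodes carry total weight at least $\theta>0$ in $I_hV(x-\ell_h\gamma_b(x))$, uniformly in $h$, $x$ and $b$.
\end{enumerate}
Both hold for $\mathbb P_1$ interpolation on the fitted meshes of~\cite{XY}; (M2) is Lemma~3.1 there.

Let $\xi$ be uniform on $\{-1,1\}^N$, with expectation $\E$. At an interior node $Z=(t,x)$, $t\ge\dt$, and for controls $(a,b)$, put
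\[
X^*=x+\dt\,\mu(x,a)+\eps\sigma(x)\xi .
\]
If $X^*\in\overline\cO$, set $\widetilde X=X^*$ and $\tilde d=0$. Otherwise the oblique projection $x^b\in\partial\cO$ and the number $\tilde d=O(\eps)$ are determined by $X^*=x^b+\frac12\tilde d\gamma_b(x^b)$. In this case $\widetilde X=x^b-\frac12\tilde d\gamma_b(x^b)\in\cO$; see \cite[Proposition~2.5 and Lemma~2.6]{XY}. Let $\tilde k,\tilde g$ be the values of $k,g$ at $(t,x^b,b)$, and put $\hat d=\tilde de^{-\tilde k\tilde d/2}\ge0$. The residuals at interior and at boundary nodes are
\begin{align*}
\cR^{a,b}\phi(Z)&=\phi(Z)-\frac{\E\bigl[e^{-\tilde k\tilde d}I_h\phi(t-\dt,\widetilde X)+\hat d\,\tilde g\bigr]}{1+r(Z,a)\dt}-\dt f(Z,a),\\
\cR^b\phi(Z)&=\phi(Z)-I_h\phi(t,x-\ell_h\gamma_b(x))+\ell_h\bigl(k(Z,b)\phi(Z)-g(Z,b)\bigr).
\end{align*}
The scheme is
\begin{equation}\label{eq:scheme}
\sup_{a,b}\cR^{a,b}U=0,\qquad \sup_b\cR^bU=0,\qquad U(0,\cdot)=\Psi .
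\end{equation}
By (M2) it has a unique solution~\cite{XY}. We denote the linear parts of the residuals by $\cT^{a,b}$ and $\cT^b$.

From now on $\eps$ and $h/\eps$ are small. We fix $K_0$ so that all space-time points used at a node $Z$, including $(t,x^b)$, lie within distance $K_0\eps/2$ of $Z$.

\subsection{Monotonicity and consistency}

\begin{lemma}[Discrete comparison]\label{lem:comp}
Suppose that $\phi\ge U$ at $t=0$, and that at each later node some control gives $\phi$ a nonnegative residual. Then $\phi\ge U$. Likewise, $\phi\le U$ if this holds at $t=0$ and all residuals of $\phi$ are nonpositive.
\end{lemma}
\begin{proof}
Argue by induction in time. At interior nodes the claim follows from the nonnegativity of the weights. If $\phi-U$ then had a negative minimum at a boundary node, (M2) would give $\cT^b(\phi-U)<0$ there for every $b$. But for some $b$ we have $\cR^b\phi\ge0\ge\cR^bU$. The second statement is proved in the same way, with $b$ optimal for $U$.
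\end{proof}

A \emph{quadratic} will mean a function $\Pi=ct+\Pi_0(x)$ with $\deg\Pi_0\le2$. Let $\|\Pi\|$ be the largest of its Taylor coefficients at $Z$, in absolute value. The next lemma is \cite[Proposition~4.2]{XY} with the constants made explicit.

\begin{lemma}[Consistency]\label{lem:cons}
For a quadratic $\Pi$,
\begin{align*}
\cR^{a,b}\Pi&=\dt\,\cH_a[\Pi](Z)+\E\bigl[\hat d\,\cL_b[\Pi](t,x^b)\bigr]+O\bigl((\eps^3+h^2)(1+\|\Pi\|)\bigr),\\
\cR^b\Pi&=\ell_h\cL_b[\Pi](Z)+O(h^2\|\Pi\|).
\end{align*}
Let $s\ge K_0\eps$. Suppose that, within distance $K_0\eps$ of $Z$, $|\psi|\le\Lambda s^{-2}$ and $|\partial_t^iD^j\psi|\le\Lambda s^{-2i-j}$ for $1\le2i+j\le4$. Then
\begin{equation}\label{eq:smoothcons}
\begin{aligned}
\cT^{a,b}\psi&=\dt\,\cH_a^\circ[\psi](Z)+\E\bigl[\hat d\,\cL_b^\circ[\psi](t,x^b)\bigr]+O\bigl(\Lambda s^{-2}(\eps^3/s+h^2)\bigr),\\
\cT^b\psi&=\ell_h\cL_b^\circ[\psi](Z)+O(\Lambda s^{-2}h^2).
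\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
A central difference of $s\mapsto e^{\tilde ks}\Pi(t-\dt,x^b+s\gamma_b(x^b))$ gives
\[
e^{-\tilde k\tilde d}\Pi(t-\dt,\widetilde X)+\hat d\,\tilde g=\Pi(t-\dt,X^*)-\hat d\,\cL_b[\Pi](t,x^b)+O(\eps^3\|\Pi\|).
\]
Now use $\E\xi=0$, $\E\xi\xi^\top=I$ and (M1). The formula for $\cR^b$ follows from (M1) and Taylor's formula. For the linear parts the same computation has remainders proportional to $\|\Pi\|$. Applying it to the Taylor polynomial of $\psi$ gives~\eqref{eq:smoothcons}.
\end{proof}

\subsection{Correctors}

We say that $\psi$ \emph{covers} a pair $(\mathsf e,\hat{\mathsf e})$ of functions, of any sign, if at all nodes and for all controls
\[
\cT^{a,b}\psi\ge\dt\,\mathsf e(Z)+\E\bigl[\hat d\,\hat{\mathsf e}(t,x^b)\bigr],\qquad \cT^b\psi\ge\ell_h\hat{\mathsf e}(Z).
\]
This relation is preserved by sums and by positive multiples. Put
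\[
W=(\varrho+\eps)^{\ba-1-\alpha}.
\]
Part (i) of the next lemma trades an error in a boundary layer for an error on the boundary at a nearby place and time.

\begin{lemma}[Correctors]\label{lem:corr}
There is $K_1\ge32K_0$ such that the following hold.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $s\ge K_1\eps$. Let $w>0$ be a bounded Borel function on $\R^{1+N}$ with $w(Z)\le8w(Z')$ whenever $|Z-Z'|\le s$. Then some $\psi$ with $|\psi|\le Cs\sup w$ covers $(s^{-1}w\mathbf 1_{\{d\le s\}},-Cw)$.
\item Each of $(0,1)$ and $(W,0)$ is covered by a function bounded independently of $\dt$ and $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonnegative nondecreasing function of $t$ covers its backward difference quotient, paired with $0$. Thus $t$ covers $(1,0)$ and $2\sqrt t$ covers $(t^{-1/2},0)$. By~\eqref{eq:chi} and~\eqref{eq:smoothcons}, $2\chi$ covers $(0,1)$.

For (i), mollify $w$ at parabolic scale $s$. This gives $\tilde w\asymp w$ with $|\partial_t^iD^j\tilde w|\le Cs^{-2i-j}w$. Let $\psi_0=-s\tilde we^{-Kd_*/s}$. In the collar, where $|Dd_*|=1$,
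\[
\cH_a^\circ[\psi_0]\ge(cK^2-CK)\,s^{-1}we^{-Kd_*/s}.
\]
Fix $K$ so that the bracket is at least $2$. Then $|\cL_b^\circ[\psi_0]|\le Cw$. The interior remainder in~\eqref{eq:smoothcons} is at most
\[
C\dt\,(K_1^{-1}+h^2/\eps^2)\,s^{-1}we^{-Kd_*/s}.
\]
It is absorbed when $K_1$ is large and $h/\eps$ is small. Outside the collar all terms, including the one to be covered, are $O(\dt\,s\sup w)$. So $\psi=e^K\psi_0+Cts\sup w$ proves (i).

Taking $w=1$ and adding a multiple of $\chi$ gives a bounded function that covers $(s^{-1}\mathbf 1_{\{d\le s\}},0)$. Finally,
\[
W\le Ct^{-1/2}+C\sum_s s^{\ba-\alpha}\,s^{-1}\mathbf 1_{\{d\le s\}},
\]
where $s$ runs over the radii $2^iK_1\eps$, $i\ge0$. Since $\sum_ss^{\ba-\alpha}\le C$, this proves (ii).
\end{proof}

\section{Order of convergence}\label{sec:rate}

\subsection{Smooth fit at the boundary}

We measure the distance of a function $v$ from the quadratics in two ways. For $\bar Z=(t,\bar x)$ with $\bar x\in\partial\cO$, and for any $Z\in[0,T]\times\overline\cO$, set
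\begin{align*}
E_s[v](\bar Z)&=s^{1+\ba}+\inf_\Pi\sup_{\Omega_s(\bar x)}|Dv(t,\cdot)-D\Pi|,\\
\hE_s[v](Z)&=s^{1+\ba}+s^{-1}\inf_\Pi\sup_{|Z'-Z|<s}|v-\Pi|(Z').
\end{align*}
The last supremum is over $Z'\in[0,T]\times\overline\cO$. For $v=u$, Theorem~\ref{thm:reg} and~\eqref{eq:initial} give
\begin{gather}
E_s+\hE_s\le Cs^{\ba},\qquad\qquad \hE_s(Z)\le Cs^{1+\ba}\ \text{ if }\sqrt t\le s,\label{eq:E1}\\
\hE_s(Z)\le\frac Rs\hE_R(\bar Z)\le C\frac RsE_R(\bar Z),\qquad R=s+|Z-\bar Z|.\label{eq:E2}
\end{gather}
The last inequality uses $\partial_tu\in C^{\ba}$. By equivalence of norms on quadratics, the minimizers can be chosen so that, on the ball in question,
\begin{equation}\label{eq:E3}
|\Pi|+|D\Pi|\le C,\qquad |\partial_t\Pi|+|D^2\Pi|\le Cs^{\ba-1}.
\end{equation}
In the next two statements $t$ is fixed, $E_s=E_s[u](t,\bar x)$, and the balls are centred at $\bar x$. The radius $s_0>0$ is small and depends only on $\cO$.

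\begin{lemma}[Smooth fit]\label{lem:fit}
Let $s\le s_0$, let $\Pi$ attain $E_s$, and let $w=u(t,\cdot)-\Pi$ be normalized by $w(\bar x)=0$. Then $[Dw]_{\alpha_0;\Omega_{s/4}}\le Cs^{-\alpha_0}E_s$. Consequently,
\begin{equation}\label{eq:down}
E_\rho\le C(\rho/s)^{\alpha_0}E_s\qquad(\rho\le s).
\end{equation}
If $b$ is active at some point of $\overline{\Gamma_{s/2}}$, then $|q_b|\le CE_s$ on $\Gamma_{s/2}$.
\end{lemma}
\begin{proof}
By the equation, $\sa:D^2u\in C^{\ba}$ up to the boundary. With~\eqref{eq:E3} this gives
\begin{equation}\label{eq:oscA}
\osc_{\Omega_s}\ \sa:D^2w\le Cs^{\ba}.
\end{equation}
Test $\sa:D^2w$ against a bump function in an interior ball of radius $s/4$ and integrate by parts. Together with~\eqref{eq:oscA}, this yields $|\sa:D^2w|\le CE_s/s$.

Write $q_b=\gamma_b\cdot Dw+\tilde g_b$, where $\tilde g_b=\gamma_b\cdot D\Pi+ku-g$. In a boundary chart, \eqref{eq:E3} gives
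\begin{equation}\label{eq:oscg}
\osc_{\Gamma_s}D'\tilde g_b\le Cs^{\ba}.
\end{equation}
Since $q_b\le0$, we have $\tilde g_b\le E_s$ on $\Gamma_s$. Let $B'$ be the set of controls active somewhere in $\overline{\Gamma_{s/2}}$. For $b\in B'$ we have $\tilde g_b\ge-E_s$ at such a point. Lemma~\ref{lem:tan} then gives $|D'\tilde g_b|\le CE_s/s$, and the bound on $q_b$ follows.

On $\Gamma_{s/2}$ we have $\max_{B'}\{\gamma_b\cdot Dw+\tilde g_b\}=0$. Apply Proposition~\ref{prop:bdry}(ii) to $w/(CE_s)$, with $R=s/2$ and $\kappa'=\kappa_0$.
\end{proof}

\begin{proposition}[Control by a single residual]\label{prop:resid}
For every $b\in B$ and every $s$,
\begin{equation}\label{eq:up}
E_s\le C\int_{\partial\cO}\frac{s^\lambda\,|q_b(t,y)|}{(s+|\bar x-y|)^{N-1+\lambda}}\,dS(y)+Cs^{1+\ba}.
\end{equation}
\end{proposition}
\begin{proof}
Let $J_s=s^{1-N}\int_{\Gamma_s}|q_b|\,dS$. We claim that there are $\tau\in(0,\frac18)$ and $C$, independent of $t$, $\bar x$ and $b$, such that
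\begin{equation}\label{eq:camp}
E_{\tau s}\le\tau^\lambda E_s+C(J_s+s^{1+\ba})\qquad(s\le s_0).
\end{equation}
Fix $\tau$, to be chosen below, and suppose that no $C$ works. Since $E_{\tau s}\le E_s$, there is a sequence of cases with $E_{\tau s}>\tau^\lambda E_s$ and $(J_s+s^{1+\ba})/E_s\to0$. In particular $s\to0$.

By Lemma~\ref{lem:fit}, a subsequence of the functions $w(\bar x+s\,\cdot)/(sE_s)$ converges in $C^1$ on a half-ball of radius $1/4$. The limit $V$ has $|DV|\le1$. By~\eqref{eq:oscA}, $\sa_0:D^2V$ is a bounded constant, where $\sa_0$ is the limit of $\sa(\bar x)$.

On the boundary, $\gamma_b\cdot Dw/E_s=q_b/E_s-\tilde g_b/E_s$. The first term tends to zero in mean. By~\eqref{eq:oscg}, the second is affine up to $o(1)$. So $\gamma_0\cdot DV$ is a bounded affine function on the flat boundary, for some constant oblique vector $\gamma_0$.

The function $\gamma_0\cdot DV$ solves a homogeneous Dirichlet problem after this affine function is subtracted, so it is smooth up to the boundary. Integrating along $\gamma_0$ from the interior, we find $|D^3V|\le C$ near the origin. Hence $\limsup E_{\tau s}/E_s\le C_3\tau^2$ for all small $\tau$, with $C_3$ independent of $\tau$. Choosing $\tau$ with $C_3\tau^2<\tau^\lambda$ gives a contradiction, and~\eqref{eq:camp} follows.

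Iterating over the radii $R=\tau^{-i}s\le s_0$ gives
\[
E_s\le C\sum_R(s/R)^\lambda(J_R+R^{1+\ba})+Cs^\lambda .
\]
Since $\lambda>1+\ba$, this is~\eqref{eq:up}. For $s\ge s_0$ the estimate is trivial.
\end{proof}

\subsection{Tangential shaking}

Let $\zeta$ be a cutoff supported in the collar and equal to one near $\partial\cO$. For $z\in\R^N$, let $\Phi_z$ be the time-one flow of the field $\zeta\,(z-(z\cdot Dd)Dd)$. It is a diffeomorphism of $\overline\cO$ that preserves $d$. Put $u_z(t,x)=u(t,\Phi_zx)$.

For $|z|\le z_0$, with $z_0$ small, $u_z$ satisfies Lemma~\ref{lem:int} and \eqref{eq:E1}--\eqref{eq:E3} uniformly in $z$. Define $\cH_a^z$ and $\cL_b^z$ by the change of variables, so that
\[
\cH_a^z[u_z]=p_a\circ\Phi_z,\qquad \cL_b^z[u_z]=q_b\circ\Phi_z .
\]
Their coefficients are $C^2$ in $z$, uniformly in the controls.

Let $\delta=M\eps$, where $M\ge1$ is fixed later and $\eps$ is so small that $\delta\ll z_0$. \emph{The constants $c$ and $C$ will not depend on $M$.} Let $\nu$ be the probability measure on $\{|z|\le z_0\}$ with density proportional to $\delta^\lambda(\delta+|z|)^{-N-\lambda}$, and set
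\[
\cM v(t,x)=\int v(t,\Phi_zx)\,d\nu(z).
\]
The measure $\nu$ is symmetric, and $\int|z|^\iota\,d\nu\le C\delta^\iota$ for $\iota\in\{1,1+\alpha,1+\ba\}$.

\begin{lemma}[Commutators]\label{lem:comm}
We have $|\cM u-u|\le C\delta^{1+\ba}$. For all controls,
\[
|\cH_a[\cM u]-\cM p_a|\le C\delta^{1+\alpha}\varrho^{\ba-1-\alpha},\qquad |\cL_b[\cM u]-\cM q_b|\le C\delta^{1+\alpha}.
\]
\end{lemma}
\begin{proof}
The difference $u_z-u$ is linear in $z$ up to $O(|z|^{1+\ba})$, which gives the first bound. Next, we have
\[
|D^ju_z-D^ju|\le C|z|^\alpha\varrho^{\ba-1-\alpha}\qquad(j\le2).
\]
For $j=2$ this follows from the second bound of Lemma~\ref{lem:int} if $|z|\le c\varrho$, and from the first bound otherwise. Expand the coefficients of $\cH_a-\cH_a^z$ to first order in $z$, and replace $u_z$ by $u$ in the linear term. Then $\cH_a[u_z]-\cH_a^z[u_z]$ is linear in $z$ up to $O(|z|^{1+\alpha}\varrho^{\ba-1-\alpha})$. The linear term has zero $\nu$-mean. The boundary operator is treated in the same way, using $Du\in C^{\ba}$.
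\end{proof}

On $[0,T]\times\partial\cO$ define
\[
\cK q(t,\bar x)=\int_{\partial\cO}\frac{\delta^\lambda q(t,y)}{(\delta+|\bar x-y|)^{N-1+\lambda}}\,dS(y),\qquad m=\delta^{1+\ba}+\inf_{b\in B}\cK|q_b| .
\]
The function $m$ is the margin that shaking creates in the boundary condition. Let $\omega(\tau)=\tau^{\alpha_0}+\tau^\lambda$, and for $Z\in\R^{1+N}$ put
\[
w_s(Z)=\min\Bigl\{s^{\ba},\ \omega(s/\delta)\inf_{\bar Z}\bigl(1+|Z-\bar Z|/s\bigr)^3m(\bar Z)\Bigr\}.
\]
The infimum is over $[0,T]\times\partial\cO$. The weight $w_s$ satisfies the hypothesis of Lemma~\ref{lem:corr}(i), and $w_s\le\omega(s/\delta)m$ on the boundary. Let $\bar\nu$ be the sum of $\nu$ and the unit mass at $z=0$.

\begin{proposition}[The margin dominates the roughness]\label{prop:margin}
For every $b\in B$ and every $s$,
\begin{gather}
\cM|q_b|\ge cm-C\delta^{1+\ba},\label{eq:margin}\\
\int E_s[u_z]\,d\bar\nu\le C\omega(s/\delta)\,m,\qquad \int\hE_s[u_z]\,d\bar\nu\le Cw_s .\label{eq:rough}
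\end{gather}
\end{proposition}
\begin{proof}
The map $z\mapsto(\Phi_z\bar x,\ z\cdot n(\bar x))\in\partial\cO\times\R$ has an isometric differential at $0$. So it is uniformly bi-Lipschitz on $\{|z|\le z_0\}$. Integrate out the second component. The image of $\nu$ on $\partial\cO$ then has density at most $C$ times the kernel of $\cK$, and at least $c$ times that kernel on $\Gamma_{cz_0}(\bar x)$. Thus, for $q\ge0$,
\[
\cM q\le C\cK q,\qquad \cK q\le C\cM q+C\delta^\lambda\sup q .
\]
The second inequality gives~\eqref{eq:margin}.

We also have $\cK\cK q\le C\cK q$. Indeed, the kernel has bounded mass, and any intermediate point is at distance at least $|\bar x-y|/2$ from $\bar x$ or from $y$. Hence $\cM m\le Cm$.

Use~\eqref{eq:up} for $s\ge\delta$, and then~\eqref{eq:down} for $s\le\delta$. This gives $E_s[u]\le C\omega(s/\delta)m$. Next, compose a minimizing quadratic with $\Phi_z$ and take its Taylor polynomial. By~\eqref{eq:E3},
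\[
E_s[u_z](t,\bar x)\le CE_{Cs}[u](t,\Phi_z\bar x).
\]
Integrating in $z$ and using $\cM m\le Cm$ proves the first bound in~\eqref{eq:rough}. The second follows from the first, from \eqref{eq:E1}--\eqref{eq:E2}, and from the inequality $(R/s)\,\omega(R/\delta)\le(R/s)^3\omega(s/\delta)$ for $R\ge s$.
\end{proof}

\subsection{One-step errors}

Fix $z$ and let $v=u_z$. Write
\[
\cH_a^z[v]=\partial_tv-\sa_z:D^2v+F_a,\qquad F=\max_aF_a .
\]
Thus $\sa_z:D^2v=\partial_tv+F$. The functions $F_a$ are uniformly $C^{\ba}$ and satisfy the bounds of Lemma~\ref{lem:int}.

The maximum $F$ may have kinks, and we must measure them. Let $\rho_i=2^iK_0\eps$. At each $Z$ choose a control $a(Z)$ that attains $F(Z)$, and put
\[
o_i(Z)=\sup_{B_{\rho_i}(x)}(F-F_{a(Z)})(t,\cdot),\qquad Y_z(Z)=\sum_{i\ge0:\ 16\rho_i\le\varrho(Z)}(\eps/\rho_i)^2o_i(Z).
\]
All choices here and in the next proof can be made measurably in $z$.

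\begin{lemma}[Interior switching]\label{lem:kink}
The pair $(Y_z,0)$ is covered by a function bounded by $C\eps^{1+\alpha}$.
\end{lemma}
\begin{proof}
Extend $F$ to a bounded $C^{\ba}$ function on $\R^{1+N}$. For $\rho=\rho_i$, let $F^\rho$ be its mollification at parabolic scale $\rho$. We use a product kernel supported in $(0,1)\times B_4$, whose spatial factor is positive on $\overline{B_3}$. We claim that $-F^\rho$ covers
\begin{equation}\label{eq:kink}
\bigl(c\rho^{-2}o_i\mathbf 1_{\{\varrho\ge16\rho\}}-C\rho^{\alpha-1}W,\ -C\rho^{\ba-1}\bigr).
\end{equation}
At nodes with $\varrho<16\rho$, including the boundary nodes, this follows from~\eqref{eq:smoothcons} with $s=\rho$ and $\Lambda=C\rho^{\ba}$. Indeed $\rho^{\ba-2}\le C\rho^{\alpha-1}W$ at such nodes.

Now let $\varrho(Z)\ge16\rho$, so that no branch exits. The function
\[
\hat F(y)=\max_a\{F_a(Z)+DF_a(Z)\cdot(y-x)\}
\]
is convex, with Lipschitz constant $O(W)$. Also $|F-\hat F|\le CW\rho^{1+\alpha}$ on $Q_{6\rho}(Z)$. By~\eqref{eq:smoothcons}, the part $(F-\hat F)^\rho$ contributes $O(\dt\,W\rho^{\alpha-1})$.

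For the convex function $\hat F^\rho$, the drift and the discount contribute $O(\dt\,W)$. By (M1) and Jensen's inequality, interpolation lowers its values by at most $Ch^2W$. On $B_\rho(x)$ we have $D^2\hat F^\rho\ge c\rho^{-N}D^2\hat F(B_{2\rho}(x))$ in the sense of matrices. Since $\sigma$ is invertible,
\[
\E\hat F^\rho(x+\eps\sigma\xi)-\hat F^\rho(x)\ge c\,\dt\,\rho^{-N}\Delta\hat F(B_{2\rho}(x)).
\]
Let $\phi\ge0$ be $\hat F$ minus the affine function belonging to $a(Z)$. It is convex, and $\phi(x)=0$. The divergence theorem, convexity along rays, and subharmonicity give
\[
\Delta\hat F(B_{2\rho}(x))\ge\frac c\rho\int_{\partial B_{3\rho/2}(x)}\phi\ \ge\ c\rho^{N-2}\sup_{B_\rho(x)}\phi\ \ge\ c\rho^{N-2}(o_i-CW\rho^{1+\alpha}).
\]
This proves~\eqref{eq:kink}.

Multiply by $C\eps^2$ and sum over $i$. We obtain a function of size $O(\eps^2|\log\eps|)$ that covers $(Y_z-C\eps^{1+\alpha}W,\,-C\eps^{1+\ba})$. Lemma~\ref{lem:corr}(ii) removes the negative terms.
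\end{proof}

\begin{proposition}[One-step errors]\label{prop:onestep}
Put $\cE=\eps^{1+\alpha}+h^2/\dt$ and $s=K_1\eps$. For $v=u_z$, the following hold uniformly in $z$ and in the controls.

\smallskip\noindent\textup{(I)} At an interior node with $\varrho=\varrho(Z)>s$,
\[
\cR^{a,b}v=\dt\Bigl(\cH_a[v]+O\bigl(Y_z+\eps^2\varrho^{-3}\hE_\varrho[v]+\cE W\bigr)\Bigr).
\]
\textup{(II)} At an interior node with $\varrho\le s$,
\begin{align*}
\cR^{a,b}v={}&\dt\Bigl(p_a\circ\Phi_z+O\bigl(s^{-1}\hE_s[v]+|z|\eps^{\ba-1}+\cE W\bigr)\Bigr)\\
&+\E\Bigl[\hat d\,\bigl(\cL_b[v]+O(E_{2s}[v])\bigr)(t,x^b)\Bigr].
\end{align*}
\textup{(III)} At a boundary node,
\[
\cR^bv=\ell_h\bigl(\cL_b[v]+O(E_{2s}[v])\bigr)+O(h^2\eps^{\ba-1}).
\]
\end{proposition}
\begin{proof}
\step{Step 1: Reduction of (I) to the Hessian.}
No branch exits, and $W\asymp\varrho^{\ba-1-\alpha}$. By Lemma~\ref{lem:int}, interpolation contributes $O(h^2W)$. The time shift and the drift are handled by expanding $\partial_tv$ and $Dv$ to first order at $Z$. The terms linear in $\xi$ have zero mean, and the remainders, including that of the discount, are $O(\dt\,\eps^{1+\alpha}W)$.

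What is left is $\E v(t,x+\eps\sigma\xi)-v(Z)-\dt\,\sa:D^2v(Z)$. The third moments of $\xi$ vanish. So this term is $O(\dt\,\Theta)$, where $\Theta$ is the uniform distance of $D^2v(t,\cdot)$ from the affine matrix functions on $B_{\rho_0/2}(x)$.

\step{Step 2: The bound for $\Theta$.}
We use the telescoping argument of Wang~\cite{Wang}. Freeze $t$, write $a=a(Z)$, and let $I\ge1$ be the largest index with $16\rho_I\le\varrho$. For $0\le i\le I$, solve
\[
\sa_z:D^2v_i=\partial_tv+F_a\ \text{ in }B_{\rho_i}(x),\qquad v_i=v\ \text{ on }\partial B_{\rho_i}(x).
\]
The maximum principle gives $|v-v_i|\le C\rho_i^2o_i$. The differences $v_{i+1}-v_i$ solve the homogeneous equation. Hence $|D^4(v_{i+1}-v_i)|\le C\rho_i^{-2}o_{i+1}$ on $B_{\rho_0/2}$, and together they contribute $O(Y_z)$ to $\Theta$.

At the smallest scale, $\sa_z:D^2(v-v_0)=F-F_a$. Apply Lemma~\ref{lem:tan} on $B_{\rho_1}$ to $F_{a'}-F_a$, for each $a'$ that attains $F$ somewhere in $B_{\rho_0}$. It shows that $F-F_a$ has Lipschitz constant at most $C(o_1/\eps+\eps^\alpha W)$ on $B_{\rho_0}$. By Schauder's estimate, $|D^2(v-v_0)|\le C(o_1+\eps^{1+\alpha}W)$ on $B_{\rho_0/2}$.

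At the largest scale, let $\Pi$ attain $\hE_\varrho=\hE_\varrho[v](Z)$. Since $o_I\le C\varrho^{\ba}$, we have $|v_I-\Pi|\le C\varrho\hE_\varrho$. Write $\sa_z:D^2(v_I-\Pi)=\text{const}+G$ with $G(x)=0$. By Lemma~\ref{lem:int} and~\eqref{eq:E3},
\[
|DG|\le C\varrho^{\ba-1},\qquad [DG]_\alpha\le CW .
\]
Let $v'$ solve $\sa_z:D^2v'=G$ in $B_{\rho_I}$ with zero boundary values. Then $|v'|\le C\varrho^{2+\ba}$, and $[D^3v']_\alpha\le CW$ on $B_{\rho_I/2}$. The remainder $v''=v_I-\Pi-v'$ is $O(\varrho\hE_\varrho)$, and $\sa_z:D^2v''$ is constant. So $|D^4v''|\le C\varrho^{-3}\hE_\varrho$ on $B_{\rho_I/2}$. Altogether
\[
\Theta\le C\bigl(Y_z+\eps^2\varrho^{-3}\hE_\varrho+\eps^{1+\alpha}W\bigr),
\]
which proves (I).

\step{Step 3: Proof of (II).}
Here $W\asymp\eps^{\ba-1-\alpha}$. Let $\Pi$ attain $\hE_s=\hE_s[v](Z)$. Replacing $v$ by $\Pi$ changes $\cR^{a,b}v$ by $O(s\hE_s)=O(\dt\,\hE_s/s)$. By~\eqref{eq:E3}, the remainder in Lemma~\ref{lem:cons} is $O(\dt\,\cE W)$.

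The functions $\partial_t(v-\Pi)$ and $\sa_z:D^2(v-\Pi)$ have oscillation $O(s^{\ba})$ on the parabolic ball. Testing against an interior bump function shows that both are $O(\hE_s/s)$. The lower-order terms in $v-\Pi$ are $O(s^{\ba})$, and $s^{\ba}\le\hE_s/s$. Therefore
\[
\cH_a[\Pi]=\cH_a^z[\Pi]+O(|z|\eps^{\ba-1})=p_a\circ\Phi_z+O\bigl(\hE_s/s+|z|\eps^{\ba-1}\bigr)\quad\text{at }Z.
\]
For an exiting branch, compare $\Pi$ on $\Omega_{s/2}(x^b)$ with the quadratic that attains $E_{2s}[v](t,x^b)$. By~\eqref{eq:E2} and equivalence of norms, $\cL_b[\Pi]=\cL_b[v]+O(E_{2s}[v])$ at $(t,x^b)$. This proves (II).

\step{Step 4: Proof of (III).}
Let $\Pi$ attain $E_{2s}[v](Z)$, with $\Pi(Z)=v(Z)$. Then $|v-\Pi|\le ChE_{2s}[v]$ at the nodes used by $\cR^b$. Apply Lemma~\ref{lem:cons} and~\eqref{eq:E3}.
\end{proof}

\subsection{The error bound}

\begin{theorem}[Order of the scheme]\label{thm:rate}
Let Assumptions~\ref{A1}--\ref{A4} and \textup{(M1)--(M2)} hold, and let $p<p_*(\kappa)$. There are $c,C>0$ such that, whenever $\dt\le c$ and $h^2\le c\,\dt$, the solution of~\eqref{eq:scheme} satisfies
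\[
\max|U-u|\le C\Bigl(\dt^{\,p}+\frac{h^2}{\dt}\Bigr).
\]
The maximum is over all nodes and time levels. In particular, the error is $O(h^p)$ when $\dt\asymp h$.
\end{theorem}
\begin{proof}
Choose $\alpha$ with $2p\le1+\alpha$. It suffices to bound the error by $C\cE$.

\step{Step 1: Averaged one-step errors.}
With $s$ running over the radii $2^iK_1\eps$, $i\ge0$, define
\[
S=\sum_s(\eps/s)^2s^{-1}w_s\mathbf 1_{\{d\le s\}},\qquad Y=\int Y_z\,d\bar\nu,
\]
and
\[
\mathsf e=S+Y+M^2\cE W,\qquad \hat{\mathsf e}=\omega(1/M)\,m+M^2\cE .
\]
Integrate Proposition~\ref{prop:onestep} in $z$. The terms containing $\hE$ are treated as follows.
\begin{itemize}
\item In case (I) with $\varrho=\sqrt t$, and in case (II) with $d>K_1\eps$, they are $O(\cE W)$ by~\eqref{eq:E1}.
\item Otherwise, take the smallest listed radius $s\ge d$. By~\eqref{eq:rough}, their integral is at most $C$ times the corresponding term of $S$.
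\end{itemize}
The terms containing $E_{2K_1\eps}$ are $O(\omega(1/M)m)$, again by~\eqref{eq:rough}. Using also Lemma~\ref{lem:comm}, we obtain at interior nodes
\begin{equation}\label{eq:avg}
\begin{aligned}
\cR^{a,b}u&=\dt\,(p_a+O(\mathsf e))+\E\bigl[\hat d\,(q_b+O(\hat{\mathsf e}))(t,x^b)\bigr],\\
\cR^{a,b}\cM u&=\dt\,(\cM p_a+O(\mathsf e))+\E\bigl[\hat d\,(\cM q_b+O(\hat{\mathsf e}))(t,x^b)\bigr].
\end{aligned}
\end{equation}
At boundary nodes, up to $O(h^2\eps^{\ba-1})$,
\[
\cR^bu=\ell_h(q_b+O(\hat{\mathsf e})),\qquad \cR^b\cM u=\ell_h(\cM q_b+O(\hat{\mathsf e})).
\]

\step{Step 2: Approximate sub- and supersolutions.}
Let
\[
\phi^-=\cM u,\qquad \phi^+=2u-\cM u .
\]
For every pair of controls, $\cM p_a\le0$, and $\cM q_b\le-cm+C\delta^{1+\ba}$ by~\eqref{eq:margin}. Hence, for all controls,
\begin{equation}\label{eq:sub}
\begin{aligned}
\cR^{a,b}\phi^-&\le C\dt\,\mathsf e+\E\bigl[\hat d\,(C\hat{\mathsf e}-cm)(t,x^b)\bigr],\\
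\cR^b\phi^-&\le\ell_h(C\hat{\mathsf e}-cm)+Ch^2\eps^{\ba-1}.
\end{aligned}
\end{equation}

For $\phi^+$, choose $a$ active at $Z$ and $b$ active at $(t,\bar x)$, where $\bar x$ is a boundary point nearest to $x$. Every exit point satisfies $|x^b-\bar x|\le K_0\eps$. So Lemma~\ref{lem:fit} and~\eqref{eq:rough} give
\[
|q_b(t,x^b)|\le CE_{2K_1\eps}[u](t,x^b)\le C\hat{\mathsf e}(t,x^b).
\]
The residuals are affine, so $\cR\phi^+=2\cR u-\cR\cM u$. The averaged residuals $\cM p_a$ and $\cM q_b$ now enter with the opposite sign. Thus, for these controls, $-\cR^{a,b}\phi^+$ and $-\cR^b\phi^+$ also satisfy the upper bounds in~\eqref{eq:sub}.

\step{Step 3: Correction.}
Apply Lemma~\ref{lem:corr}(i) to each $w_s$, and sum with weights $(\eps/s)^2$. Since $w_s\le s^{\ba}$, the resulting function is $O(\eps^{1+\ba})$. Since $\alpha_0<2$ and $\lambda<2$,
\[
\sum_s(\eps/s)^2\omega(s/\delta)\le C\omega(1/M).
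\]
So this function covers $(S,-C\omega(1/M)m)$. The pair $(Y,0)$ is covered by Lemma~\ref{lem:kink}, and the terms containing $M^2\cE$ by Lemma~\ref{lem:corr}(ii).

It remains to treat the term $Ch^2\eps^{\ba-1}$. Let $\mathbf 1_\partial$ be the indicator of the boundary nodes. By (M2),
\[
\cT^b\mathbf 1_\partial\ge\theta,\qquad \cT^{a,b}\mathbf 1_\partial\ge-\mathbf 1_{\{d\le K_0\eps\}}.
\]
So $C\theta^{-1}h^2\eps^{\ba-1}\mathbf 1_\partial$ absorbs that term. It creates an interior error $O(\dt\,\cE W)$, which Lemma~\ref{lem:corr}(ii) covers.

Adding these functions gives $\psi$ with $|\psi|\le CM^2\cE$. It absorbs everything on the right of~\eqref{eq:sub} except a boundary term $(C\omega(1/M)-c)m$. The constants here do not depend on $M$, and $\omega(1/M)\to0$ as $M\to\infty$. Fix $M$ so that this last term is nonpositive.

\step{Step 4: Comparison.}
All residuals of $\phi^--\psi$ are nonpositive. At each node, some residual of $\phi^++\psi$ is nonnegative. Nonnegative constants cover $(0,0)$, so we may add $C\cE$ to $\psi$ to order the initial values. Lemma~\ref{lem:comp} gives
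\[
\phi^--\psi\le U\le\phi^++\psi .
\]
Finally, $|\phi^\pm-u|\le C\delta^{1+\ba}\le C\cE$ by Lemma~\ref{lem:comm}.
\end{proof}

\section{Sharpness of the two exponents}\label{sec:sharp}

Let $\cO$ be the unit ball of $\R^N$, $N\ge2$, and let $\kappa>0$. Take $\sigma=\sqrt2\,I$, $f=x_1$ and $\mu=r=k=g=\Psi=0$. Let $B=\{-1,1\}$, and let $\gamma_b$ be the unit vector along $x+b\kappa(-x_2,x_1,0,\dots,0)$. With $\partial_\vartheta=x_1\partial_2-x_2\partial_1$, problem~\eqref{eq:hjb} becomes~\eqref{eq:intro}, and Assumptions~\ref{A1}--\ref{A4} hold.

By uniqueness, $u$ is even in each of $x_2,\dots,x_N$. With the boundary condition, this gives $Du(t,e_1)=0$. Both controls are therefore active at $e_1$, and the spread equals $\kappa$.

\begin{theorem}[Sharpness]\label{thm:sharp}
For this problem the following hold.
\begin{enumerate}[label=\upshape(\roman*)]
\item $Du(T,\cdot)\notin C^\alpha(\overline\cO)$ for every $\alpha>\alpha_*(\kappa)$.
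\item For each $\dt=T/N_T$, choose any mesh satisfying \textup{(M1)--(M2)}, in such a way that $h^2/\dt\to0$. Then, for every $p>p_*(\kappa)$,
\[
\limsup_{\dt\to0}\ \dt^{-p}\max|U-u|=\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\step{Step 1: The optimal control.}
Let $R_\tau$ be the rotation by $\tau\in(0,\pi)$ in the $(x_1,x_2)$-plane, and let $w=u\circ R_{-\tau}-u\circ R_\tau$. This function vanishes for $x_2=0$ and for $t=0$. It satisfies $\partial_tw-\Delta w=2x_2\sin\tau$, and $|\partial_nw|\le\kappa|\partial_\vartheta w|$ on the sphere. By the maximum principle and Hopf's lemma, $w\ge0$ for $x_2\ge0$. Hence $v=-\partial_\vartheta u\ge0$ there.

On the open hemisphere $x_2>0$, $u$ thus satisfies the linear condition $\partial_nu-\kappa\partial_\vartheta u=0$. So $u$ is smooth up to that hemisphere for $t>0$. Differentiating gives
\[
\partial_tv-\Delta v=x_2,\qquad \partial_nv-\kappa\partial_\vartheta v=0 .
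\]
The strong maximum principle and Hopf's lemma give $v>0$ on $\{t>0,\ x_2>0,\ |x|\le1\}$.

\step{Step 2: Proof of (i).}
Fix $\alpha\in(\alpha_*(\kappa),1)$, so that $\cot(\alpha\pi/2)<\kappa$. Near $e_1$ use the coordinates $\vartheta=\arctan(x_2/x_1)$, $y=1-|x|$ and $x''=(x_3,\dots,x_N)$. Write $(\vartheta,y)=\rho(\sin\varphi,\cos\varphi)$ with $0\le\varphi\le\pi/2$, and put
\[
V=\rho^\alpha\bigl(\sin(\alpha\varphi)+\eta(\varphi^2-1)\bigr).
\]
Then $V_{\vartheta\vartheta}+V_{yy}\ge\eta\rho^{\alpha-2}$, and $V<0$ near $\varphi=0$. On the sphere $\varphi=\pi/2$,
\[
\partial_nV-\kappa\partial_\vartheta V=\rho^{\alpha-1}\bigl(\alpha\cos(\alpha\pi/2)-\alpha\kappa\sin(\alpha\pi/2)+O(\eta)\bigr).
\]
This is negative for small $\eta>0$, which we now fix.

The true Laplacian of $V$ differs from $V_{\vartheta\vartheta}+V_{yy}$ by $o(\rho^{\alpha-2})$ as $x\to e_1$. So $\psi=V-|x''|^2-(T-t)$ is a strict subsolution of the equation and the boundary condition for $v$ in the region
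\[
\{\rho<\rho_*,\ |x''|^2+T-t<\eta_*\},
\]
provided that $\eta_*$ is small and $\rho_*$ is so small that $V\le\eta_*$.

On the rest of the parabolic boundary of this region, $\psi$ is positive only within a compact subset of $\{t>0,\ x_2>0\}$. There $v$ has a positive minimum. Hence $v\ge c\psi$ in the region, and in particular $v(T,R_\vartheta e_1)\ge c\vartheta^\alpha$ for small $\vartheta>0$. Integrating in $\vartheta$ gives
\begin{equation}\label{eq:lower}
\Upsilon(\rho):=\sup_{\Omega_\rho(e_1)}|u(T,\cdot)-u(T,e_1)|\ge c\rho^{1+\alpha}\qquad\text{for small }\rho .
\end{equation}
Since $Du(T,e_1)=0$ and $\alpha\in(\alpha_*(\kappa),1)$ is arbitrary, (i) follows.

\step{Step 3: Blow-up at the switching point.}
Suppose that $\max|U-u|\le C\dt^p$ for all small $\dt$. We may assume $p_*(\kappa)<p<1$. By~\eqref{eq:lower}, $\Upsilon(\rho)/\rho^{2p}\to\infty$ as $\rho\to0$. Let $\rho_j$ maximize this ratio over $\rho\ge1/j$. Then $\rho_j\to0$ and $\rho_j^{2p}=o(\Upsilon(\rho_j))$. The functions
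\[
V_j(x)=\frac{u(T,e_1+\rho_jx)-u(T,e_1)}{\Upsilon(\rho_j)}
\]
satisfy $|V_j|\le(1+|x|)^{2p}$ and $\Delta V_j\to0$. By Proposition~\ref{prop:bdry}(ii), a subsequence converges in $C^1_{\rm loc}$ up to the boundary. The limit $V_\infty$ is harmonic in $\{x_1<0\}$, and
\begin{equation}\label{eq:limit}
V_\infty(0)=0,\qquad DV_\infty(0)=0,\qquad V_\infty\not\equiv0,\qquad |V_\infty|\le(1+|x|)^{2p}.
\end{equation}

\step{Step 4: Proof of (ii).}
Fix $x$ with $x_1<0$, and let $s>0$ be small. Choose time steps with $\sqrt{2\dt_j}/\rho_j\to s$, and nodes within $Ch$ of $e_1+\rho_jx$. At these nodes no branch exits.

In the scheme equation at time $T$, replace $U$ at both time levels by $u(T,\cdot)$, and drop the source. The error is $O(\dt_j^p+\dt_j)=o(\Upsilon(\rho_j))$. Since $h/\rho_j\to0$, we obtain in the limit
\[
V_\infty(x)=\E V_\infty(x+s\xi).
\]
Expand to fourth order in $s$, using $\E(\xi\cdot D)^4=3\Delta^2-2\sum_i\partial_i^4$. This gives $\sum_i\partial_i^4V_\infty=0$. Let $\Delta'=\sum_{i\ge2}\partial_i^2$. By harmonicity,
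\[
\Bigl((\Delta')^2+\sum_{i\ge2}\partial_i^4\Bigr)V_\infty=0\qquad\text{on each hyperplane }x_1=\text{const}<0 .
\]
The symbol of this operator vanishes only at the origin. So $V_\infty$ is a polynomial on each hyperplane, and it is affine there because $2p<2$. It follows that $\partial_1^2V_\infty=0$. Thus $V_\infty$ is a polynomial of subquadratic growth, hence affine. This contradicts~\eqref{eq:limit}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a smooth nondegenerate uncontrolled diffusion with controlled oblique Robin reflection, one number governs both the regularity of the value function and the accuracy of mirror reflection. This number is the spread $\kappa$ of the simultaneously optimal directions. Under Assumptions~\ref{A1}--\ref{A4}, the gradient is H\"older with every exponent below $1-\frac2\pi\arctan\kappa$. When $h=O(\dt)$, the scheme has every order in $\dt$ below $1-\frac1\pi\arctan\kappa$. The example in the ball shows that both thresholds are exact for every $\kappa>0$ and every $N\ge2$.

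Sharpness is meant over the class of problems with a given spread, and an individual problem may behave better. We make no claim at the endpoint exponents, or about the optimality of the term $h^2/\dt$. The proofs use nondegeneracy and the absence of control in $\sigma$. In particular, they do not cover the degenerate test problems of~\cite{XY}.

\end{document}
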